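# Report-Sensitive Spot-Checking Beyond Two Grades

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing peer grades with a TA's grade can make careful, honest grading a dominant strategy, at a cost in TA time. Zarkoob, Fu and Leyton-Brown showed that, with two grades and a reward for agreeing with the TA, this cost is minimized by a *personal* mechanism, which checks each student with a probability depending on her own report alone. They left larger grade scales open. We treat $m$ grades, $n$ graders and any fixed nonnegative reward function. We characterize when a dominant-strategy mechanism exists, and show that under full-support noise a personal mechanism is optimal up to an error exponentially small in $n$. For nondegenerate instances, we give a criterion under which this mechanism is exactly optimal for all large $n$. When the criterion strictly fails, no personal mechanism is optimal for large $n$. Under agreement rewards the mechanism is explicit, and the criterion holds when errors are uniform with accuracy at least $0.6$, or when the TA is sufficiently accurate. Finally, for agreement rewards, homogeneous noise, small effort costs, $m\ge5$ and $n\ge2$, we show that the worst-case loss from using personal mechanisms is a factor of $\Theta(mn)$.

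## 1 Introduction

A course that relies on peer grading needs students to read the work assigned to them and to say what they think of it. The instructor can observe neither. Peer prediction scores students against one another (Miller et al., 2005; Dasgupta and Ghosh, 2013), so a student's reason to work depends on what she expects of her classmates. Spot checking removes this dependence by sometimes comparing her report with a TA's. Gao et al. (2016) determined how often this must be done when the checking probability is fixed.

Zarkoob, Fu and Leyton-Brown (2019) allowed the probability to depend on all the reports. For two grades and agreement rewards, they proved that the optimal dominant-strategy mechanism is nevertheless personal. They named larger grade scales as their main open problem, along with rewards based on the distance between grades. We know of no later solution.

Their proof rests on a special feature of two grades: among the vectors of checking probabilities that motivate a student whose classmates are lazy, one is smallest in every coordinate. With three grades this can fail. A check on one grade can substitute for a check on another, and the classmates' reports indicate which substitution is cheap. Exploiting those reports is risky, however, because classmates who do read the assignment can correlate their reports with the TA's grade. Our results come from measuring these two effects against each other.

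For any number of grades and any fixed reward function, we (1) characterize feasibility and (2) give a personal mechanism that is exponentially close to optimal under full-support noise. Our main result is (3) a criterion, for nondegenerate instances, under which this mechanism is *exactly* optimal for all large $n$, together with a converse. Under agreement rewards we (4) compute the mechanism, verify the criterion in two natural noise models, and identify a class of instances, containing the feasible two-grade ones, in which it is optimal for every $n$. We also (5) show that for agreement rewards, homogeneous noise and small effort costs, personal mechanisms lose a factor $\Theta(mn)$ in the worst case when $m\ge5$ and $n\ge2$.

We do not estimate how large $n$ must be in (3), although we show that a threshold is needed even for uniform errors. Nor do we describe the exact optimum when it is not personal.

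Two other lines of work are related. Li et al. (2022) design bounded scoring rules that maximize one agent's incentive to work; our one-student program is of this kind, but our question is how several students share one costly check. Das et al. (2026) show, under a condition on penalties, that adapting audits to the reports does not help with a continuum of agents, and Meir et al. (2026) minimize the verification of self-reported competence. In both of these models agents know their types without effort.

Section 2 sets up the model and Section 3 proves the optimality results. Section 4 compares personal and general mechanisms, Section 5 allows students to differ, and Section 6 concludes.

## 2 Model

We use the model of Zarkoob et al. with grade set $Q=\{1,\dots,m\}$, $m\ge2$. An assignment has quality $q\in Q$ with probability $\pi_q>0$. Each of $n$ students can pay $c>0$ to see a signal drawn from a distribution $p_q$ on $Q$. The TA's signal is drawn from $\tau_q$. Signals are independent given $q$. We view $p$ and $\tau$ as matrices, and call the instance *homogeneous* if $p=\tau$. Write
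$$P_{st}=\sum_q\pi_qp_q(s)\tau_q(t),\qquad T_t=\sum_sP_{st},\qquad d_s=P_{ss}/T_s,$$
where we assume that every $T_t$ is positive. For a vector $k$ of student signals, $\Pr[k]$ is its probability. Unmarked norms are maximum norms.

**Strategy space.** A student may report a grade without looking, or pay $c$ and report any function of her signal. She may randomize. She is *truthful* if she pays and reports her signal.

### 2.1 Spot-checking Mechanisms

Fix a reward function $Y\ge0$. A checked student who reported $r$ receives $Y(r,t)$ when the TA sees $t$. An unchecked student receives nothing. Utility is reward minus cost. *Output agreement* is the function $Y(r,t)=R\cdot\mathbf 1[r=t]$, for which we write $\gamma=c/R$.

**Definition 1 (RSS and PRSS mechanisms).** A *report-sensitive spot-checking (RSS) mechanism* specifies a vector $x^i(k)\in[0,1]^m$ for each student $i$ and each profile $k\in Q^{n-1}$ of the other reports. If $i$ reports $r$, she is checked with probability $x^i_r(k)$. The mechanism is *personal* (PRSS) if $x^i(k)$ does not depend on $k$.

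**Definition 2 (DSIC).** A mechanism is *dominant strategy incentive compatible* (DSIC) if being truthful maximizes each student's expected utility, whatever strategies the others use.

**Definition 3 (TA workload).** One TA signal serves all checks, so at reports $\vec r$ the TA is needed with probability $z(\vec r)=\max_ix^i_{r_i}(\vec r_{-i})$. The *workload* $W$ is the expectation of $z$ under truthful play. Its minimum over DSIC mechanisms is $\mathrm{OPT}_n$, and its minimum over DSIC PRSS mechanisms is $\mathrm{PER}_n$.

### 2.2 Incentive Constraints

Let $g_q(r)=\sum_t\tau_q(t)Y(r,t)$. We use three families of constraints. Each constraint $j$ has a linear form $A_{j,q}$ for every quality $q$, and a bound $b_j$.

| Constraint $j$ | $A_{j,q}(x)$ | $b_j$ |
|---|---|---|
| Effort, $\mathrm{Eff}(r)$ | $\sum_sp_q(s)g_q(s)x_s-g_q(r)x_r$ | $c$ |
| Honesty, $\mathrm{Hon}(s,r)$ for $s\ne r$ | $p_q(s)\,(g_q(s)x_s-g_q(r)x_r)$ | $0$ |
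| Nonnegativity of $x_s$ | $x_s$ | $0$ |

By conditional independence, a mechanism is DSIC exactly when, for all $i$, all $j$ and all strategies of the other students,
$$\sum_q\pi_qA_{j,q}\big(\mathbb E[x^i(k)\mid q]\big)\ge b_j.\tag{1}$$

Put $A_j=\sum_q\pi_qA_{j,q}$ and $K=\{x:A_j(x)\ge b_j\text{ for all }j\}$. Under output agreement, $K$ consists of the vectors $x\ge0$ with
$$\sum_sP_{ss}x_s-T_rx_r\ge\gamma\quad\text{for all }r,\qquad P_{ss}x_s\ge P_{sr}x_r\quad\text{for all }s,r.$$
In that case we call $x\ge0$ *honest* if it satisfies the second family.

The constraints (1) are linear and $W$ is convex. Averaging over permutations of the students therefore preserves DSIC and personality without increasing $W$. In lower bounds we may thus assume that the mechanism is *symmetric*: $x^i(k)=x(k)$ depends neither on $i$ nor on the order of $k$. We identify a vector with the PRSS mechanism that uses it for everyone.

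## 3 Optimal DSIC Mechanisms

### 3.1 Two Grades

Our starting point is the following result.

**Theorem 1 (Zarkoob et al., 2019, Theorem 2).** *Consider a homogeneous instance with output agreement, $m=2$ and $T_1\ge T_2$. A DSIC mechanism exists if and only if $d_1-T_1\ge\gamma$. In that case the PRSS mechanism $x_1=\gamma/(d_2-T_2)$, $x_2=\gamma/(d_1-T_1)$ is optimal.*

### 3.2 Any Number of Grades

Our mechanism solves a linear program whose size does not depend on $n$:
$$w=\min_{x\in K}\max_sx_s.\tag{2}$$
We set $w=\infty$ if $K$ is empty. Otherwise let $x^*$ be a solution. Duality gives multipliers $\lambda_j\ge0$ and a distribution $\mu$ on $Q$ such that
$$\sum_j\lambda_jA_j(x)=\langle\mu,x\rangle\ \text{ for all }x,\qquad\sum_j\lambda_jb_j=w.\tag{3}$$
Let $\epsilon_q=\min_{s:\mu_s>0}p_q(s)/\mu_s$. Note that $\min_sp_q(s)\le\epsilon_q\le1$.

Under output agreement with all $P_{st}>0$, we can solve (2) explicitly. Give the edge $s\to t$ weight $P_{ss}/P_{st}$, and give a path the product of its edge weights. If no cycle has weight below $1$, let $\delta(r,s)$ be the least weight of a path from $r$ to $s$, with $\delta(s,s)=1$. Define
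$$u_s=\min_r\delta(r,s),\qquad v_s=\min_r\frac{\delta(r,s)}{T_r},\qquad\xi_s(M)=\min(u_s,Mv_s),$$
$$V=\max_{M\ge0}\Big(\sum_sP_{ss}\,\xi_s(M)-M\Big).\tag{4}$$
If some cycle has weight below $1$, put $V=0$. The use of paths is a multiplicative form of Rochet's (1987) construction.

**Theorem 2.** *For all $m$, $n$ and $Y$, the following hold.*

*(a) A DSIC mechanism exists if and only if $w\le1$, and then $x^*$ is DSIC.*

*(b) If $w\le1$, then*
$$w\Big(1-\sum_q\pi_q(1-\epsilon_q)^n\Big)\le\mathrm{OPT}_n\le W(x^*)\le w.$$

*(c) Under output agreement with all $P_{st}>0$, we have $w=\gamma/V$. If $V>0$, the solutions of (2) are the vectors $w\,\xi(M)$ with $M$ a maximizer in (4).*

*(d) Under output agreement, let $D=\sum_sd_s$. Suppose that $D>1$, and that $P_{sr}/T_r\le d_s$ and $D-d_r\le1$ for all $s,r$. Then*
$$x^\circ_s=\frac{\gamma}{(D-1)T_s}$$
*is the coordinatewise least element of $K$. If $w\le1$, it is optimal for every $n$.*

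The inverse-prior form of $x^\circ$ and the "self-predicting" condition $P_{sr}/T_r\le d_s$ are those of the Peer Truth Serum (Faltings et al., 2017).

*Proof.* (a) As in Zarkoob et al., let the other students report $k$ without looking. Then (1) gives $x^i(k)\in K$. Conversely, every vector in $K\cap[0,1]^m$ is a DSIC PRSS mechanism.

(b) Only the first inequality needs proof. Given $q$, generate the signals by a Doeblin-type splitting. Independently *mark* each student with probability $\epsilon_q$. Draw marked signals from $\mu$ and unmarked ones from $(p_q-\epsilon_q\mu)/(1-\epsilon_q)$.

Suppose $i$ is marked. Condition on $q$, the marks and the other signals $k$. The expectation of $z$ is then at least $\langle\mu,x^i(k)\rangle$, which is at least $w$ by (3). Some student is marked with probability $1-(1-\epsilon_q)^n$.

(c) An honest vector satisfies $x_t\le(P_{ss}/P_{st})x_s$. A cycle of weight below $1$ thus forces one coordinate, and hence all, to vanish, so $K$ is empty. Otherwise, the greatest honest vector below a given $y\ge0$ has coordinates $\min_ry_r\delta(r,s)$. In particular, $\xi(M)$ is the greatest honest vector with $x_r\le\min(1,M/T_r)$ for all $r$.

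Given $x\in K$, put $\omega=\max_sx_s$ and $M=\max_rT_rx_r/\omega$. Then $x\le\omega\xi(M)$, so
$$\gamma\le\sum_sP_{ss}x_s-\omega M\le\omega\Big(\sum_sP_{ss}\xi_s(M)-M\Big)\le\omega V.$$
If $\omega=\gamma/V$, then equality holds throughout, so $x=\omega\xi(M)$ and $M$ is a maximizer. Conversely, if $V>0$ and $M$ is a maximizer, then $(\gamma/V)\xi(M)$ lies in $K$ and has entries at most $\gamma/V$.

(d) Substitution shows that $x^\circ\in K$. Fix $x\in K$ and $r$. Average the effort constraints, giving weight $d_t$ to $\mathrm{Eff}(t)$ for $t\ne r$ and weight $1-(D-d_r)$ to $\mathrm{Eff}(r)$. All variables except $x_r$ cancel, leaving $(D-1)T_rx_r\ge\gamma$. Hence $x\ge x^\circ$. This applies to every $x^i(k)$, and $W$ is monotone. ∎

*Remark.* Part (d) contains Theorem 1. When $m=2$, the condition $D-d_r\le1$ is automatic, and the averaging argument shows that $K$ is empty unless $D>1$. If $D>1$, self-prediction holds. Finally, in a homogeneous instance $(D-1)T_1=d_2-T_2$ and $(D-1)T_2=d_1-T_1$.

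### 3.3 Exact Optimality

With three or more grades, accurate graders violate $D-d_r\le1$. To treat them we use the constraints in (1) that come from classmates who read the assignment and then lie.

Let $B=\{s:x^*_s=w\}$, and call $j$ *tight* if $A_j(x^*)=b_j$.

**Definition 4 (Regular instance).** An instance is *regular* if:

1. $p$ is nonsingular and has positive entries;
2. $w\le1$ and $x^*$ is unique;
3. only $\chi=0$ satisfies $A_{j,q}(\chi)=0$ for all tight $j$ and all $q$.

Proposition 1 below shows that, under output agreement, almost every feasible instance is regular.

A solvable linear program has an optimal primal–dual pair in which exactly the tight inequalities have positive multipliers (Goldman and Tucker, 1956). So when $x^*$ is unique, we choose (3) with $\lambda_j>0$ exactly for tight $j$, and $\mu_s>0$ exactly for $s\in B$.

**Definition 5 (Safe direction).** A vector $\chi$ is *safe* if $A_{j,q}(\chi)\ge0$ for all tight $j$ and all $q$.

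A small move in a safe direction preserves incentives even if classmates who know $q$ decide when it is applied.

**Definition 6 (Upper set, likely quality).** An *upper set* is a nonempty proper subset of $Q$ of the form $U=\{s:x^*_s>\theta\}$. A quality $q$ is *likely below $U$* if, for some distribution $f$ on $Q\setminus U$, it maximizes $\sum_sf(s)\log p_q(s)$ among all qualities. It is *strictly* likely below $U$ if it is the unique maximizer for some such $f$.

Write $\langle y,\chi\rangle_U=\sum_{s\in U}y_s\chi_s$. Our main result follows.

**Theorem 3.** *Fix a regular instance, with any number of grades and any reward function. Let $\rho=\max_q\sum_{s\notin B}p_q(s)$.*

*(a) There are constants $L,C,\kappa>0$ such that, for all $n>L$,*
$$w-Cn^L\rho^n\le\mathrm{OPT}_n\le W(x^*)\le w-\kappa\rho^n.$$

*(b) Suppose $\langle p_q,\chi\rangle_U>0$ for every upper set $U$, every $q$ likely below $U$ and every safe $\chi\ne0$. Then for all sufficiently large $n$, the PRSS mechanism $x^*$ minimizes the workload among all DSIC mechanisms.*

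*(c) Suppose $w<1$ and $\langle p_q,\chi\rangle_U<0$ for some upper set $U$, some $q$ strictly likely below $U$ and some safe $\chi$. Then $\mathrm{OPT}_n<\mathrm{PER}_n$ for all sufficiently large $n$.*

The proof has five steps. Steps 1 and 2 show that departing from $x^*$ is costly on profiles with many reports in $B$. Steps 3 and 4 show that, on the other profiles, a departure is either nearly safe or forces departures on much more probable profiles. Step 5 proves (c).

*Proof.* The symbols $\kappa$ and $C$ denote positive constants that depend only on the instance, not on $n$ or the mechanism. They may change between occurrences.

Take a symmetric DSIC mechanism. Put $\chi(k)=x(k)-x^*$ and $h(k)=\|\chi(k)\|$. Let $N(\cdot)$ count the entries of a profile that lie in $B$, and let
$$H_\ell=\sum_{k\in Q^{n-1}:\,N(k)=\ell}\Pr[k]\,h(k).$$
For tight $j$, constraint (1) says that under all strategies of the other students,
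$$\sum_q\pi_qA_{j,q}\big(\mathbb E[\chi(k)\mid q]\big)\ge0.\tag{5}$$
In particular, $A_j(\chi(k))\ge0$ for every $k$.

Any vector $\chi$ with $A_j(\chi)\ge0$ for all tight $j$ satisfies
$$\max_{s\in B}\chi_s\ge\kappa\|\chi\|.\tag{6}$$
Otherwise compactness would give such a $\chi\ne0$ that is nonpositive on $B$. A small step from $x^*$ along it would be a second solution of (2).

**Step 1.** We bound $h$ locally by the *excess*
$$e(k)=\sum_{s\in B}\mu_s\big(z(s,k)-w\big).$$
We have $e(k)\ge\langle\mu,\chi(k)\rangle=\sum_j\lambda_jA_j(\chi(k))$. Hence $0\le A_j(\chi(k))\le Ce(k)$ for tight $j$.

Let $k,k'$ differ in one position, and fix a signal $s$. Let the student in that position report as in $k'$ if she sees $s$, and as in $k$ otherwise. Let the others report their entries without looking. Apply (5) to these strategies, and again with $k$ and $k'$ exchanged. This gives
$$-A_j(\chi(k))\le\sum_q\pi_qp_q(s)A_{j,q}\big(\chi(k')-\chi(k)\big)\le A_j(\chi(k')).$$
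As $s$ and the tight $j$ vary, the middle expression is an injective linear function of $\chi(k')-\chi(k)$, by conditions 1 and 3 of regularity. Therefore
$$\|\chi(k')-\chi(k)\|\le C\big(e(k)+e(k')\big).\tag{7}$$

Now fix $l\in Q^{n-2}$ and $t\in B$, and put $S=\sum_{t'\in B}e(t',l)$. By (6), some $s\in B$ has $\chi_s(t,l)\ge\kappa h(t,l)$. By (7), every $t'\in B$ satisfies
$$z(s,t',l)-w\ge\chi_s(t',l)\ge\kappa h(t,l)-CS.$$
Average over $t'\sim\mu$. Since $z$ is symmetric, the left side becomes $e(s,l)\le S$. Thus
$$h(t,l)\le C\sum_{t'\in B}e(t',l)\qquad\text{for all }t\in B.\tag{8}$$

**Step 2.** Let $\ell\ge1$. Condition on $q$, on the set of $\ell+1$ students whose signals lie in $B$, and on all other signals. The remaining signals are independent, with law $p_q(\cdot\mid B)$. Write this law as $\epsilon\mu+(1-\epsilon)\nu$, where $\epsilon=\frac12\min_{q,s}p_q(s)$. Then $\nu\ge\epsilon$ on $B$. As before, mark the signals drawn from $\mu$.

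Let $\eta_i$ be the expectation of $h(k)$ when $k$ consists of the fixed signals, $i$ draws from $\mu$ and $\ell-i$ draws from $\nu$. Given $i+1$ marks, the expectation of $z-w$ equals that of $e(k)$ for such a $k$. This is at least $\kappa\eta_i$ by (8), since $\mu$ and $\nu$ are bounded below on $B$. Given no marks, the expectation of $z-w$ is at least $-\eta_0$.

Put $\omega_i=\binom\ell i\epsilon^i(1-\epsilon)^{\ell-i}$. The probability of $i+1$ marks is $\epsilon\frac{\ell+1}{i+1}\omega_i$, and the probability of none is at most $\omega_0$. Under our conditioning, therefore,
$$\mathbb E[z-w]\ge\epsilon\kappa\sum_{i=0}^\ell\omega_i\eta_i+(\epsilon\kappa\ell-1)\,\omega_0\eta_0.$$
The last term is nonnegative once $\ell\ge L:=\lceil1/(\epsilon\kappa)\rceil$. The sum is the conditional expectation of $h$.

Given $q$, the probability that $\ell+1$ of $n$ signals lie in $B$ is $\frac n{\ell+1}p_q(B)$ times the probability that $\ell$ of $n-1$ do. Removing the conditioning gives
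$$\sum_{\vec r:\,N(\vec r)=\ell+1}\Pr[\vec r]\,\big(z(\vec r)-w\big)\ge\frac{\kappa n}{\ell+1}H_\ell\qquad(\ell\ge L).\tag{9}$$

Hence $W\ge w\Pr[N>L]\ge w-w\binom nL\rho^{n-L}$. On the other hand, $x^*$ falls short of $w$ by at least a constant whenever $N=0$, an event of probability at least $\rho^n\min_q\pi_q$. This proves (a). It also proves (b) if $B=Q$, so assume from now on that $B$ is an upper set.

**Step 3.** Assume the hypothesis of (b). Let $\mathrm{viol}(\chi)$ be the maximum of $0$ and the numbers $-A_{j,q}(\chi)$, over tight $j$ and all $q$. There are $\kappa_0,C_0>0$ such that
$$\langle p_q,\chi\rangle_U\ge\kappa_0\|\chi\|-C_0\,\mathrm{viol}(\chi)\tag{10}$$
for all $\chi$, all upper sets $U$ and all $q$ likely below $U$. To see this, choose $\kappa_0$ so that the left side is at least $2\kappa_0$ on the compact set of safe unit vectors. On the compact set of unit vectors where it is at most $\kappa_0$, the function $\mathrm{viol}$ is positive, hence bounded away from zero.

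We next bound $\mathrm{viol}(\chi(k))$ when $N(k)<L$ and $n$ is large. Let $C_1$ bound the operator norms of the $A_{j,q}$. Choose $0<\theta\le\frac12$ with $2C_0C_1\theta\le\kappa_0/4$. The rows of $p$ are distinct, so by the law of large numbers there is a constant $L'$ with this property: for every $q$, some word $\vec s\in Q^{L'}$ has $\Pr[q\mid\vec s]\ge1-\theta$.

Fix $b\in B$, and let $k^I$ denote $k$ with the entries in positions $I$ replaced by $b$. Take a set $J$ of $L'$ positions whose entries lie outside $B$. Fix $q$, and assign the letters of its word $\vec s$ to these positions. Let each student in $J$ report her entry of $k$ if she sees her letter, and report $b$ otherwise. Let the others report their entries without looking.

The resulting profile is $k$ exactly when the students in $J$ see $\vec s$. Dividing (5) by $\Pr[\vec s]$ and isolating the term for $q$ gives
$$A_{j,q}(\chi(k))\ge-2C_1\theta\,h(k)-C\sum_{\emptyset\ne I\subseteq J}h(k^I).$$
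Let $\bar h(k)$ be the average of the last sum over all choices of $J$. Then
$$\mathrm{viol}(\chi(k))\le2C_1\theta\,h(k)+C\bar h(k).\tag{11}$$

Let $\hat p_k=\sum_q\Pr[q\mid k]\,p_q$. Suppose that at most $\sqrt n$ entries of $k$ lie in an upper set $U$. If $q$ is not likely below $U$, then by compactness its value of $\sum_sf(s)\log p_q(s)$ falls short of the maximum by at least a constant, uniformly over distributions $f$ on $Q\setminus U$. Thus $\Pr[q\mid k]\le e^{-\kappa n+C\sqrt n}$. Combining this with (10) and (11), we get for large $n$
$$\langle\hat p_k,\chi(k)\rangle_U\ge\tfrac12\kappa_0h(k)-C\bar h(k).\tag{12}$$

**Step 4.** Let $z^*(\vec r)=\max_ix^*_{r_i}$. The difference $z(\vec r)-z^*(\vec r)$ is at least the average of $\chi_{r_i}(\vec r_{-i})$ over the students $i$ who attain this maximum. Regrouping by $k=\vec r_{-i}$ gives
$$\sum_{N(\vec r)\le L}\Pr[\vec r]\,\big(z(\vec r)-z^*(\vec r)\big)\ge n\sum_{N(k)<L}\Pr[k]F(k),\tag{13}$$
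where
$$F(k)=\frac{\alpha}{\alpha+1}\langle\hat p_k,\chi(k)\rangle_U+\frac1{\alpha+1}\langle\hat p_k,\chi(k)\rangle_{U'}.$$
Here $U$ and $U'$ are the sets of grades whose $x^*$-values are, respectively, strictly and weakly above the largest value occurring in $k$. The number of entries of $k$ in $U'$ is $\alpha\ge1$. There are three cases.

- If $N(k)\ge1$, then $U=\emptyset$, $U'=B$ and $\alpha=N(k)$. Inequality (12) applies to $B$.
- If $N(k)=0$ and $\alpha\le\sqrt n$, both sets are upper sets and (12) applies to both.
- If $N(k)=0$ and $\alpha>\sqrt n$, then (12) applies to $U$, and the second term is at least $-h(k)/\sqrt n$.

In each case, for large $n$,
$$F(k)\ge\frac{\kappa\,h(k)}{N(k)+1}-C\bar h(k).$$

It remains to sum the error terms. A given nonempty $I$ lies in a random $J$ with probability at most $L'/(n-L)$. Since $p$ is positive and $|I|\le L'$, we have $\Pr[k]\le C\Pr[k^I]$. Each profile $k^I$ has fewer than $L+L'$ entries in $B$, so it arises from at most $(m+1)^{L+L'}$ pairs $(k,I)$. Therefore
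$$\sum_{N(k)<L}\Pr[k]\,\bar h(k)\le\frac Cn\sum_{\ell<L+L'}H_\ell.$$
Adding (13) to the inequalities (9) now yields
$$W-W(x^*)\ge\kappa n\sum_{\ell\ge0}\frac{H_\ell}{\ell+1}-C\sum_{\ell<L+L'}H_\ell.$$
This is nonnegative for large $n$, which proves (b).

**Step 5.** First, $\mathrm{PER}_n=W(x^*)$ for large $n$. Indeed, by (6), a PRSS mechanism $x\in K$ has $z-z^*\ge\kappa\|x-x^*\|$ whenever every grade is reported. This event has probability tending to $1$, and outside it $z-z^*\ge-\|x-x^*\|$.

Now take $U,q,\chi$ as in (c), and a distribution $f$ for which $q$ is the unique maximizer. After a small perturbation, $f$ is positive on all of $Q\setminus U$. Choose $k^0\in(Q\setminus U)^{n-1}$ whose empirical distribution tends to $f$. Then $\hat p_{k^0}\to p_q$.

Let $\mathcal K$ be the set of rearrangements of $k^0$. Set $x(k)=x^*+\varepsilon\chi$ for $k\in\mathcal K$, and $x(k)=x^*$ otherwise. The tight constraints in (1) hold because $\chi$ is safe. The other constraints, and the bound $x\le1$, hold for small $\varepsilon>0$.

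For small $\varepsilon$, profiles with exactly one report in $U$ change the workload by $\varepsilon n\Pr[\mathcal K]\langle\hat p_{k^0},\chi\rangle_U$. Profiles with more such reports are unaffected. The affected profiles with none are rearrangements of $(s,k^0)$ with $s\notin U$. Each such $s$ occurs $\Omega(n)$ times in $k^0$, so these profiles have total probability $O(\Pr[\mathcal K])$. The total change is thus
$$\varepsilon\Pr[\mathcal K]\big(n\langle\hat p_{k^0},\chi\rangle_U+O(1)\big),$$
which is negative for large $n$. ∎

### 3.4 Output Agreement

We now check the hypotheses of Theorem 3 under output agreement, starting with the pattern of tight constraints.

**Lemma 1.** *Suppose all $P_{st}>0$ and $x^*$ is unique. Then some effort constraint is tight, and:*

*(i) for each $r\notin B$, either $\mathrm{Eff}(r)$ or some $\mathrm{Hon}(s,r)$ is tight;*

*(ii) for each $s$, there is $r\ne s$ such that $\mathrm{Eff}(r)$ or $\mathrm{Hon}(s,r)$ is tight.*

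*Proof.* A nonzero honest vector is positive, so no nonnegativity constraint is tight. Some $\mathrm{Eff}(r_0)$ is tight, since otherwise $x^*$ could be scaled down. This gives (i) for $r=r_0$ and (ii) for $s\ne r_0$.

By (3), $\mu_s$ is a positively weighted sum of the coefficients of $x_s$ in the tight constraints. The constraint $\mathrm{Eff}(r)$ has a negative coefficient on $x_r$ and positive coefficients elsewhere. The constraint $\mathrm{Hon}(s,r)$ has a positive coefficient on $x_s$ and a negative one on $x_r$. If $r\notin B$ and $r\ne r_0$, then $\mu_r=0$ requires a negative coefficient, giving (i). Likewise, $\mu_{r_0}\ge0$ requires a positive coefficient, giving (ii). ∎

**Proposition 1.** *An instance with output agreement and $w\le1$ is regular provided that $p$ is positive; that $p$, $\tau$ and their entrywise product $p\circ\tau$ are nonsingular; and that no $S\subseteq Q$ has $\sum_{s\in S}P_{ss}v_s=1$. The feasible instances violating these conditions have measure zero, both among all instances and among homogeneous ones.*

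*Proof.* The objective in (4) is concave and piecewise linear, with slopes of the form $\sum_{s\in S}P_{ss}v_s-1$. None is zero, so its maximizer is unique, and so is $x^*$.

Suppose $A_{j,q}(\chi)=0$ for all tight $j$ and all $q$, and let $\mathrm{Eff}(s)$ be tight. Either alternative in Lemma 1(ii) gives some $r\ne s$ with $\tau_q(s)\chi_s=\tau_q(r)\chi_r$ for all $q$. As $\tau$ is nonsingular, $\chi_s=0$. The equations for $\mathrm{Eff}(s)$ now read $(p\circ\tau)\chi=0$, so $\chi=0$.

The three determinants are polynomials that do not vanish when $p=\tau$ is the identity. Each sum $\sum_{s\in S}P_{ss}v_s$ equals one of finitely many rational functions of the instance, obtained by choosing a simple path for each $s$. As $p=\tau$ approaches the identity, a term tends to $1$ if its path is empty, and to infinity otherwise. So such a function could be identically $1$ only if it were a single term with an empty path. That term is $d_s<1$. ∎

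We say that an instance has *uniform errors with accuracy $a$* if it is homogeneous, $p_q(q)=a$, and $p_q(s)=\beta:=(1-a)/(m-1)$ for $s\ne q$.

**Corollary 1.** *Assume output agreement, $m\ge3$ and uniform errors with $0.6\le a<1$. Suppose that no set $S$ has $\sum_{s\in S}d_s=1$, as is the case for almost every prior. If $\gamma\le V$, then $x^*$ is optimal among all DSIC mechanisms for all sufficiently large $n$.*

*Proof.* We have $P_{sr}/T_r=\beta+(a-\beta)\pi_sp_s(r)/T_r$ and $\beta<T_r<a$. Hence $P_{sr}/T_r<d_s$ for $r\ne s$. It follows that $v_s=1/T_s$, and Proposition 1 gives regularity. It also follows that $\sum_sd_s>1$. Each $d_s$ is a strictly increasing rational function of $\pi_s$, so the excluded priors have measure zero.

If $\mathrm{Eff}(s)$ is tight, then $T_sx^*_s\ge T_rx^*_r$ for all $r$, so every $\mathrm{Hon}(s,r)$ is slack. By Lemma 1(ii), at least two effort constraints are tight.

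A quality likely below $U$ lies outside $U$, and for it $\langle p_q,\chi\rangle_U=\beta\sum_{s\in U}\chi_s$. Suppose, for a contradiction, that a safe $\chi\ne0$ has $\sum_{s\in U}\chi_s\le0$. Let $X^+=\max_s\chi_s$ and $X^-=\max_s(-\chi_s)$. By (6), $X^+>0$.

For $r\notin B$, evaluate the constraint from Lemma 1(i) at quality $r$. Either alternative gives $\chi_r\le\beta X^+/a$. So $X^+$ is attained in $B\subseteq U$, which forces $X^+\le(|U|-1)X^-$ and $X^->0$. Consequently
$$\sum_s\chi_s\le(m-|U|)\frac\beta aX^+\le\frac{(m-1)^2\beta}{4a}X^-.$$
Choose $q$ with $\chi_q=-X^-$ and a tight $\mathrm{Eff}(r)$ with $r\ne q$. Safety at quality $q$ gives
$$\beta^2\sum_s\chi_s-(a^2-\beta^2)X^-\ge\beta\chi_r\ge-\beta X^-.$$
Thus $a^2-\beta^2-\beta\le\beta(1-a)^2/(4a)$. Since $a\ge0.6$ and $\beta\le0.2$, the left side is at least $0.12$ and the right side is below $0.02$. This contradiction shows that Theorem 3(b) applies. ∎

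**Corollary 2.** *Assume output agreement. For every positive nonsingular $p$ there is $\zeta>0$ with the following property. In every regular instance with student noise $p$ and $\tau_q(q)\ge1-\zeta$ for all $q$, the mechanism $x^*$ is optimal for all sufficiently large $n$.*

*Proof.* Otherwise there are regular instances, with $\tau$ tending to the identity, in which safe unit vectors violate the hypothesis of Theorem 3(b). Pass to a subsequence on which the tight constraints, $B$, $U$ and $q$ are fixed and the vectors converge to some $\chi$. Then $\langle p_q,\chi\rangle_U\le0$, and $\chi$ satisfies the safety inequalities with $\tau$ equal to the identity.

The constraint from Lemma 1(ii), evaluated at quality $s$, gives $\chi_s\ge0$. The constraint from Lemma 1(i), evaluated at quality $r$, gives $\chi_r\le0$ for $r\notin B$. So $\chi$ is nonnegative, nonzero and supported on $B\subseteq U$. This contradicts $\langle p_q,\chi\rangle_U\le0$. ∎

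## 4 Comparing Mechanisms

We now ask how much personal mechanisms can lose. Throughout this section we assume output agreement and homogeneous noise, as in Theorem 1.

### 4.1 Analytic Comparisons

**Theorem 4.** *Every instance with $K\ne\emptyset$ satisfies $\mathrm{PER}_n\le4mn\cdot\mathrm{OPT}_n$ for all $n$, once $\gamma$ is sufficiently small. For every $m\ge5$ and $n\ge2$, some instance satisfies $\mathrm{PER}_n\ge\frac{mn}{300}\,\mathrm{OPT}_n$ for all sufficiently small $\gamma$.*

*Proof.* **Step 1 (upper bound).** Let $M^*=\min_{x\in K}\max_rT_rx_r$. Since $K$ scales with $\gamma$, a minimizer lies in $[0,1]^m$ when $\gamma$ is small. Its workload is at most $n\sum_sT_sx_s\le mnM^*$. It suffices to show that $\mathrm{OPT}_n\ge M^*/4$.

Put $\Gamma=\gamma/M^*$. A truthful student must earn at least $c$, so $\mathrm{OPT}_n\ge\gamma$. We may therefore assume $\Gamma<1/4$. By scaling and the minimality of $M^*$,
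$$x\text{ honest and }\max_rT_rx_r\le1\quad\Longrightarrow\quad\sum_sP_{ss}x_s\le1+\Gamma.\tag{14}$$
By Cauchy–Schwarz, the vector $\sigma_s=P_{ss}^{-1/2}$ satisfies both hypotheses. So $\sum_s\sqrt{P_{ss}}\le1+\Gamma$, and Cauchy–Schwarz again gives
$$\sum_q\pi_q\|p_q-T\|_1\le\sum_s\sqrt{P_{ss}-T_s^2}\le\sqrt{\Gamma(2+\Gamma)}\le\tfrac34.$$

Take $x\in K$ and put $y=x/\max_rT_rx_r$. The coordinatewise maximum of $y$ and $\sigma$ is honest, and $P_{ss}\sigma_s\ge T_s$. So (14) gives $\sum_s\max(P_{ss}y_s,T_s)\le1+\Gamma$. Since $\sum_sP_{ss}y_s\ge1$,
$$\sum_sT_s\min(y_s,1)\ge\sum_s\min(P_{ss}y_s,T_s)\ge1-\Gamma\ge\tfrac34.$$
Hence $\langle p_q,x\rangle\ge M^*(\frac34-\frac12\|p_q-T\|_1)$ for every $q$. Apply this to $x=\mathbb E[x^1(k)\mid q]\in K$ under truthful play, and average over $q$. Student 1 is checked with probability at least $3M^*/8$, as required.

**Step 2 (an instance).** Put $\eta=1/(mn)$. Set aside one grade $o$, and split the others as evenly as possible into groups $Q_1$ and $Q_2$. Each group has one *major* grade and at least $m/6$ other, *minor*, grades. Distinguish a minor grade $t_i\in Q_i$. Use five qualities, duplicating one and dividing its prior weight if $m>5$.

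| Quality | Prior weight | Signal |
|---|---|---|
| $q_0$ | $1$ | always $o$ |
| $q_i$, $i=1,2$ | $1$ | each minor grade of $Q_i$ with probability $\eta$, otherwise its major grade |
| $q_i'$, $i=1,2$ | $\eta^2$ | $t_i$ or $o$, each with probability $\frac12$ |

Let $Z=3+2\eta^2$, $G=Z\gamma$ and $X=8G/\eta^2$. We measure rewards in units of $R$ and use the unnormalized weights, so effort costs $G$.

Assign each student one classmate. If that classmate reports in $Q_1$, put $(X_1,X_2)=(3G,\,3G+X)$. Otherwise put $(X_1,X_2)=(3G+X,\,3G)$. Check report $o$ with probability $3G$, and report $s\in Q_i$ with probability $\eta X_i/p_{q_i}(s)\le X_i$. These are valid probabilities for small $\gamma$.

To verify DSIC, fix any strategies of the others. At quality $q_i$, all reports in $Q_i$ earn the same expected reward, and other reports earn nothing. A lie can gain only at quality $q_i'$, by reporting $t_i$ on signal $o$. Its weighted gain is at most $\eta^2X/4=2G$. Any report other than $o$ loses $3G$ at $q_0$. This verifies all honesty constraints, and all effort constraints except $\mathrm{Eff}(o)$.

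Always reporting $o$ loses at least
$$2G\,\big(\Pr[\text{classmate reports outside }Q_1\mid q_1']+\Pr[\text{classmate reports in }Q_1\mid q_2']\big).$$
At both qualities the classmate sees $o$ with probability $\frac12$, so this loss is at least $G$. The mechanism is therefore DSIC.

Under truthful play $z\le3G$, except at $q_1'$ and $q_2'$. Hence $\mathrm{OPT}_n\le3G+2\eta^2X/Z\le26\gamma$.

**Step 3 (personal mechanisms on this instance).** Let $x\in K$ and $y_i=\max_{s\in Q_i}p_{q_i}(s)x_s$. For $s,r\in Q_i$ we have
$$ZP_{ss}\le\tfrac54p_{q_i}(s)^2,\qquad ZP_{sr}\ge p_{q_i}(s)p_{q_i}(r).$$
Honesty thus gives $x_s\ge\frac45y_i/\eta$ for each minor $s\in Q_i$. The constraint $\mathrm{Eff}(o)$ gives $G\le\sum_{s\ne o}ZP_{ss}x_s\le\frac54(y_1+y_2)$.

At quality $q_i$, some student sees a minor grade with probability at least $1-e^{-1/6}>0.15$. Therefore
$$\mathrm{PER}_n\ge\frac{0.15}Z\cdot\frac4{5\eta}\cdot\frac{4G}5=0.096\,mn\gamma.$$
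Dividing by $26\gamma$ completes the proof. ∎

### 4.2 Numerical Comparisons

Two examples show that Theorem 1 fails already for three grades, and that both qualifications in Theorem 3(b) are needed. Both use $\pi=(0.5,0.3,0.2)$ and $\gamma=0.1$.

**Example 1 (the criterion can fail).** Let large errors be rare:
$$p=\begin{pmatrix}.899&.1&.001\\.1&.8&.1\\.001&.1&.899\end{pmatrix},\qquad P\approx\begin{pmatrix}.407&.069&.004\\.069&.199&.042\\.004&.042&.165\end{pmatrix}.$$
Here $T=(.4797,.31,.2103)$, $d\approx(.85,.64,.78)$, $u_s=1$ and $v_s=1/T_s$. The maximizer in (4) is $M=T_2$, with $V\approx.317$. So $w<1$ and $x^*=w\,(T_2/T_1,1,1)$. The instance is regular by Proposition 1, and only $\mathrm{Eff}(1)$ and $\mathrm{Eff}(2)$ are tight.

Take $\chi=(-1/.899,-10,700)$. For $q=1$, the vector $(p_q(s)\chi_s)_s$ is $(-1,-1,0.7)$. For $q=2$ and $q=3$ it is approximately $(-0.11,-8,70)$ and $(-0.001,-1,629)$. In each case its mean under $p_q$ is at least each of its first two entries, so $\chi$ is safe.

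Quality 1 is strictly likely below $B=\{2,3\}$, and $\langle p_1,\chi\rangle_B=-0.3$. By Theorem 3(c), no PRSS mechanism is optimal for large $n$.

**Example 2 (a threshold on $n$ is needed).** Fix $n\ge6$, and take uniform errors with $\beta$ sufficiently small. Corollary 1 applies to this instance, but we show that $\mathrm{OPT}_n<\mathrm{PER}_n$ at the chosen $n$. Implicit constants may depend on $n$.

The vector $x^\circ$ of Theorem 2(d) lies in $K\cap(0,1)^3$, with exactly the three effort constraints tight. It is the best PRSS mechanism. Indeed, for $x\in K$ put $y_s=T_s(x_s-x^\circ_s)$. The three slacks $\sum_sd_sy_s-y_r$ are nonnegative and sum to $2\sum_sy_s+O(\beta)\|y\|$. They are the image of $y$ under a linear map that is invertible at $\beta=0$, so $\sum_sy_s\ge\kappa\|y\|$ with $\kappa$ independent of small $\beta$. Signals are unanimous with probability $1-O(\beta)$, so
$$W(x)-W(x^\circ)=\sum_sy_s+O(\beta)\|y\|\ge0.$$

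Now let $x(k)=x^\circ+\varepsilon\chi(k)$ for small $\varepsilon>0$, where
$$\pi_1\chi_1(k)=\begin{cases}-(n-1)\beta&\text{if }k=(1,\dots,1),\\1&\text{otherwise,}\end{cases}$$
$$\pi_s\chi_s(k)=2\beta+(n-1)\beta\cdot\mathbf 1[k\text{ contains a }1]\qquad(s=2,3).$$
We compute changes in the constraints in units of $\varepsilon R$, up to $O(\beta^2)$. It suffices to consider pure strategies.

For $\mathrm{Eff}(1)$, quality 1 contributes at least $-2\beta$, and the other two together contribute at least $3\beta$. For $\mathrm{Eff}(2)$, the change is
$$a^2\big(\pi_1\mathbb E[\chi_1\mid q=1]+\pi_3\mathbb E[\chi_3\mid q=3]\big).$$
If some classmate always reports 1, the bracket is at least $-(n-1)\beta+(n+1)\beta$. Otherwise each classmate independently reports another grade with probability at least $\beta$ at quality 1. The first term is then at least $-O(\beta^2)$, and the second is at least $2\beta$. The constraint $\mathrm{Eff}(3)$ is symmetric, so the mechanism is DSIC.

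At a nonunanimous profile, grade 2 or 3 determines $z$, which changes by only $O(\varepsilon\beta)$. The workload therefore changes by $\varepsilon\big((5-n)\beta+O(\beta^2)\big)<0$.

## 5 Heterogeneous Signal Distributions

Section 3 already lets the TA differ from the students. Theorem 2 also extends to students who have their own costs and noise matrices. Define $K_i$, $w_i$, $\mu^i$ and $\epsilon_{i,q}$ from student $i$'s data, and order the students so that $w_1\ge\dots\ge w_n$.

**Theorem 5.** *For any $m$ and $Y$, a DSIC mechanism exists if and only if $w_1\le1$. In that case*
$$\sum_q\pi_q\sum_iw_i\,\epsilon_{i,q}\prod_{l<i}(1-\epsilon_{l,q})\le\mathrm{OPT}_n\le\mathrm{PER}_n\le w_1.$$
*If, in addition, every student satisfies the hypotheses of Theorem 2(d), then giving each her own vector $x^\circ$ is optimal.*

*Proof.* Lazy classmates force $x^i(k)\in K_i$. Conversely, any choice of one vector from each $K_i\cap[0,1]^m$ is a DSIC PRSS mechanism. This gives the existence claim and the upper bound. It also gives the last claim, since each $K_i$ then has a least element.

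For the lower bound, mark student $i$ with probability $\epsilon_{i,q}$ and, if she is marked, draw her signal from $\mu^i$. As in Theorem 2(b), the conditional workload is at least $w_i$ when $i$ is the first marked student. ∎

## 6 Conclusion

With more than two grades, personal mechanisms still decide feasibility, and under full-support noise they are exponentially close to optimal. On regular instances, safe directions determine whether they are exactly optimal for large $n$, apart from the borderline cases between parts (b) and (c) of Theorem 3. Without restrictions on the noise, they can lose a factor of order $mn$.

The most useful next step would be an explicit threshold in Theorem 3(b), since courses typically assign few graders to each submission. It also remains open to describe the optimum when it is not personal, and to find the worst-case loss for three and four grades.
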